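# Mining Compressing Sequential Patterns from Candidates: The Optimal Approximation Exponent Is 1/2 Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam, Mörchen, Fradkin and Calders proved that it is NP-hard to select, from a set of candidates, the sequential patterns that compress a database best. We determine the approximation exponent of this problem. Consider a database of $N$ events under their fixed-length code, with the invariant cost of timestamps dropped. For every $\varepsilon>0$, both the description length and the compression benefit are NP-hard to approximate within $N^{1/2-\varepsilon}$. This holds for one sequence, one candidate pattern, no window constraint and an alphabet of $O(1/\varepsilon)$ letters. A polynomial-time greedy algorithm achieves the factor $O(\sqrt N)$ for both objectives on all inputs. The lower bound comes from a gap theorem for iterated shuffle: it is NP-hard to tell whether a sequence splits completely into at least $N^{1/2-\varepsilon}$ instances of a given pattern, or contains at most $N^{\varepsilon}$ non-overlapping instances.

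## 1 Introduction

The minimum description length (MDL) principle evaluates a set of patterns by the length of the data encoded with it. Following its use for itemsets in Krimp [3], Lam et al. [1] applied it to sequences, where instances of a pattern may have gaps and may interleave. Their main complexity result is that choosing an optimal dictionary from given candidates is NP-hard, and so is encoding the data optimally with a given dictionary [1, Lemma 1]. They also derived an inapproximability result, with no explicit factor, for finding the best single pattern when no candidates are given [1, Lemma 4]. This leaves open how well the first two problems can be approximated.

One might expect the difficulty to lie in choosing among many patterns. Table 1 shows that a single pattern already causes trouble. Repeatedly removing the left-most instance of $aba$ from $ababaa$ finds one instance, although the sequence splits into two.

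*Table 1: Instances of $aba$ in $ababaa$*

| Method | Positions used | Events left |
|---|---|---|
| Left-most first | (1,2,3) | 3 |
| Optimal | (1,2,5), (3,4,6) | 0 |

The example contradicts the optimality of the left-most rule stated in [1, Lemma 2]. Indeed, deciding whether a sequence splits into instances of one pattern is NP-complete [4]. That result concerns exact solutions, and it does not exclude covering almost as many events as the optimum. We show that one pattern already forces the worst possible approximation exponent. Our contributions are the following, where $N$ is the number of events and $\beta_k=k/(2k+2)$.

1. We prove a gap theorem for every fixed $k\ge1$ and small $\varepsilon>0$. Over $2k+7$ letters, it is NP-hard to distinguish sequences that split into at least $N^{\beta_k-\varepsilon}$ instances of a given pattern from sequences with at most $N^\varepsilon$ non-overlapping instances (Theorem 1).

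2. We deduce that both problems of [1, Lemma 1] are NP-hard to approximate within $N^{\beta_k-\varepsilon}$, even for one sequence and one pattern (Theorem 2). The objective may be the benefit or the description length without timestamps. The factor is $N^{1/4-\varepsilon}$ over nine letters and $N^{1/2-\varepsilon}$ over $O(1/\varepsilon)$ letters.

3. We give a polynomial-time $12\sqrt N$-approximation for both problems and both objectives, with any number of sequences and patterns and any window constraint (Theorem 3). Hence the exponent $1/2$ is optimal unless P = NP.

## 2 Preliminaries

### 2.1 Instances and Shuffles

A database $D$ is a collection of sequences of timestamped events, with $N\ge1$ events in total. We write a sequence as a word over an alphabet. An *instance* of a pattern $P$ in a sequence $S$ is an increasing list of positions of $S$ that spells $P$. Two instances *overlap* if they share a position. A window constraint admits only instances that lie in a time window of a prescribed size. Our lower bounds use no such constraint.

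**Definition 1. (Shuffle)** *Let $f_S^*(P)$ be the maximum number of pairwise non-overlapping instances of $P$ in $S$. We call $S$ a shuffle of copies of $P$ if $f_S^*(P)\,|P|=|S|$.*

A *run* of a letter $x$ is a maximal block of consecutive letters $x$. We use the following observation several times. If no two letters $x$ are adjacent in $P$, then an instance of $P$ takes at most one position from each run of $x$ in $S$.

### 2.2 Independent Sets

Let $\alpha(G)$ be the independence number of a graph $G$. The only external result our proofs need is the gap form of Zuckerman's theorem [5], which derandomizes a theorem of Håstad [6].

**Fact 1.** *For every $0<\eta<1/2$, it is NP-hard to distinguish $n$-vertex graphs with $\alpha(G)\ge n^{1-\eta}$ from those with $\alpha(G)\le n^\eta$.*

Let $G$ have vertex set $V=\{0,\dots,n-1\}$, where $n\ge2$. Fix $k\ge1$, and put $T=n^k$ and $m_i=n^{i-1}$ for $1\le i\le k$. For an integer $y$, let $\mathrm{dig}(y)=(y_1,\dots,y_k)\in V^k$ be the vector with $y\equiv\sum_i y_im_i \pmod T$. We call the numbers $0,\dots,T-1$ *lanes*.

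**Definition 2. (Conflict)** *Two distinct lanes $t,t'$ conflict at level $i$ if $i$ is the largest index at which their digits differ, and their two digits at this index are adjacent in $G$.*

A conflict at level $i$ depends only on $\lfloor t/m_i\rfloor$ and $\lfloor t'/m_i\rfloor$, and it implies $|t-t'|<nm_i$. The conflict graph is the $k$-th lexicographic power of $G$, so the next lemma is classical [7].

**Lemma 1.** *The largest conflict-free set of lanes has size $\alpha(G)^k$.*

*Proof.* The lanes whose digits all lie in a fixed maximum independent set are conflict-free. Conversely, store a conflict-free set in a trie, most significant digit first. The digits leaving any node are independent in $G$, so the trie has at most $\alpha(G)^k$ leaves. ∎

## 3 Problem Definitions

### 3.1 Data Description Length

We use the code of [1]. A *dictionary* $H$ is a set of patterns and costs $L(H)=\sum_{P\in H}(|P|+1)$. An *encoding* replaces pairwise non-overlapping instances of patterns of $H$ by pointers. Its cost $L(D|H)$ is the number of pointers plus the number of events that were not replaced. The *description length* is $L(H)+L(D|H)$.

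Storing timestamps adds exactly $N$ to the cost of every solution. As in [1, Section 3.1], we drop this term. A note after Theorem 2 treats the case where it is kept.

### 3.2 Problem Definition

The two problems below are Definitions 5 and 6 of [1].

**Definition 3. (Compressing Patterns Problem)** *The input is a database $D$, an optional window constraint and a set $\mathbf C$ of candidate patterns. Find a dictionary $H\subseteq\mathbf C$ and an encoding of minimum description length. The benefit of a solution is $N-L(H)-L(D|H)$.*

**Definition 4. (Optimal Encoding Problem)** *The input is a database $D$, an optional window constraint and a dictionary $H$. Find an encoding of minimum description length. As the dictionary is fixed, the benefit of a solution is $N-L(D|H)$.*

Minimizing length and maximizing benefit have the same optimal solutions, but they are different approximation problems. We treat both.

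## 4 Complexity Analysis

The main result of this section is that encoding with one given pattern is NP-hard to approximate within $N^{1/2-\varepsilon}$. Throughout, $k$ is fixed, and constants in $O(\cdot)$ may depend on it.

The idea is as follows. The pattern consists of *columns* and the sequence consists of *blocks*. An instance matches at most one column per block, and its lane is the number of blocks by which it has fallen behind. Instances in conflicting lanes are made to compete for one event.

To reach the exponent $1/2$, we can afford only about $T$ blocks of length about $T$. A pair of distant lanes can then be tested only rarely, and an instance might try to escape a test by changing lane. We prevent this by scheduling tests according to the sum of the two lanes, so that a small lane change only postpones the test.

### 4.1 Routers

We first build a gadget that sends many short words to prescribed events, using few letters. Its letters are $a$, $b$ and $x_{h,r}$ for $1\le h\le k$ and $r\in\{0,1\}$.

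A *request* is a pair $(r,p)$ with *role* $r\in\{0,1\}$ and *address* $p\in V^k$. Its word is $u_k$, where $u_0=a$ and
$$u_h=(x\,b)^{p_h}\;x\;u_{h-1}\;x\;(b\,x)^{n-1-p_h},\qquad x=x_{h,r}.$$
The word $u_h$ contains $n+1$ letters $x_{h,r}$, no two of them adjacent.

Consider the ordered tree of height $k$ in which every internal node has children labelled $-n,\dots,2n$. A leaf is named by the vector $(c_1,\dots,c_k)$, where $c_h$ is the label chosen at the node of height $h$ on the path to it.

Let $z\in\{-n+1,\dots,n-1\}^k$ be a *shift* and let $F$ be a set of leaves. The word of a leaf is $a$ if the leaf is in $F$, and $aa$ otherwise. The word of a node of height $h\ge1$ is obtained by writing, for $c=-n,\dots,2n$ in turn:

1. the separator $x_{h,0}^{\,n^h}\,b^{\,n^h}$, if $0\le c\le n$;
2. the separator $x_{h,1}^{\,n^h}\,b^{\,n^h}$, if $0\le c+z_h\le n$;
3. the word of child $c$.

The *router* $R(z,F)$ is the word of the root. The *target* of the request $(r,p)$ is the leaf $p-rz$. Every leaf is the target of at most one request of each role.

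**Lemma 2.** *The router has length $O(nT)$ and the following properties.*

*(i) Every instance of the word of a request in $R(z,F)$ takes its letter $a$ from the target of that request.*

*(ii) Consider a set of distinct requests, no two of which have a common target in $F$. Then $R(z,F)$ contains pairwise non-overlapping instances of all their words.*

*Proof.* There are $(3n+1)^{k-h}$ nodes of height $h\ge 1$, each contributing $4(n+1)n^h$ separator letters. The leaves contribute $O(T)$ letters. This gives the length bound.

(i) Suppose that $u_h$ is matched inside the word of a node of height $h$. This word has exactly $n+1$ runs of $x_{h,r}$, so the instance takes one letter from each. Hence $u_{h-1}$ is matched between runs number $p_h+1$ and $p_h+2$.

Between these runs lie the word of child $p_h-rz_h$ and, outside that word, only letters $b$ and $x_{h,1-r}$. The word $u_{h-1}$ neither begins nor ends with one of these two letters. It is therefore matched inside that child. The claim follows by descending from $h=k$ to $h=1$.

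(ii) Send each request along the path to its target. For a given role, the path to a node of height $h$ determines $p_{h+1},\dots,p_k$. So at most $n^h$ requests of each role visit that node. Each of them can be given its own letter $x_{h,r}$ and its own letter $b$ in all $n+1$ separators of its role. These letters suffice to match the parts of $u_h$ before and after $u_{h-1}$. Finally, a leaf receives at most two requests, and a leaf in $F$ receives at most one. ∎

### 4.2 The Sequence and the Pattern

Given $G$, put
$$M=12kT,\qquad \ell=M-T+1,\qquad J=5n2^k .$$
A *test* is a triple $\kappa=(i,e,\nu)$ with $1\le i\le k$, $0\le e<\lceil\log_2T\rceil$ and $1\le\nu\le J$. There are $K=O(n\log n)$ tests, which we put in a fixed order.

**Requests.** For an integer $j$, define the reflection
$$\rho_i(j)=m_i\lfloor j/m_i\rfloor+m_i-1-(j\bmod m_i).$$
Since $m_i$ divides $T$, the map $\rho_i$ permutes the residues modulo $T$. Moreover,
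$$\rho_i(j)\equiv-1-j\pmod{m_i},\qquad |\rho_i(j)-j|<m_i. \tag{1}$$
The *request of $j$ in test $(i,e,\nu)$* is $(0,\mathrm{dig}(j))$ if bit $e$ of $j\bmod T$ is $0$, and $(1,\mathrm{dig}(\rho_i(j)))$ otherwise. Let $w_{j,\kappa}$ be its word. In any test, $T$ consecutive integers have distinct requests.

**Shifts.** Fix $1\le\tau\le M$ and a level $i$. Call an integer $c$ *admissible* for $(\tau,i)$ if
$$|c|\le2nm_i\qquad\text{and}\qquad c\equiv-1-3\lfloor\tau/2\rfloor\pmod{m_i}. \tag{2}$$
The number of admissible integers is between $1$ and $4n+1\le 5n$. For fixed $c$, the vector $\mathrm{dig}(y+c)-\mathrm{dig}(y)$ is determined by the $k$ carry bits in the base-$n$ addition of $y\bmod T$ and $c\bmod T$. Thus at most $J$ such vectors arise from all integers $y$ and all admissible $c$. List them, with repetitions if necessary, as $z_{\tau,i,1},\dots,z_{\tau,i,J}$.

**Routers.** For $\kappa=(i,e,\nu)$, let $R_{\tau,\kappa}=R(z_{\tau,i,\nu},F_{\tau,\kappa})$. Here a leaf belongs to $F_{\tau,\kappa}$ if there are conflicting lanes $t,t'$ such that the requests of $\tau-t$ and $\tau-t'$ in test $\kappa$ both have this leaf as their target, under the shift $z_{\tau,i,\nu}$.

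**Columns and blocks.** With two new letters $\flat$ and $\sharp$, define
$$Q_j=\prod_\kappa\big(w_{j,\kappa}\,\flat\big),\qquad B_\tau=\prod_\kappa\big(R_{\tau,\kappa}\,\flat^T\big),$$
$$P=\sharp\,Q_1\,\sharp\,Q_2\cdots\sharp\,Q_\ell\,\sharp,\qquad S=\sharp^T B_1\,\sharp^T B_2\cdots\sharp^T B_M\,\sharp^T .$$
These words use $2k+4$ letters and can be computed in polynomial time. By Lemma 2,
$$T^2\le|S|=O(MKnT)=O(n^{2k+2}\log n). \tag{3}$$

### 4.3 The Number of Non-overlapping Instances

**Lemma 3.** $f_S^*(P)\ge\alpha(G)^k$.

*Proof.* Let $I$ be a conflict-free set of $\alpha(G)^k$ lanes. Number the runs of $\sharp$ in $S$ from $0$ to $M$. For each $t\in I$ we construct an instance that takes its letters $\sharp$ from runs $t,\dots,t+\ell$ and matches $Q_j$ inside $B_{j+t}$. Every run of $\sharp$ or $\flat$ has $T\ge|I|$ letters, so only the routers need to be checked.

In $R_{\tau,\kappa}$ we must serve the requests of $\tau-t$ for those $t\in I$ with $1\le\tau-t\le\ell$. The requests of all $T$ lanes are distinct, so each leaf is the target of at most two lanes. If the leaf is in $F_{\tau,\kappa}$, these two lanes conflict, and at most one of them is in $I$. Lemma 2(ii) now applies. ∎

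For the converse, consider any instance of $P$ in $S$. Let $\pi(\tau)$ be the number of letters $\sharp$ that it takes from runs $0,\dots,\tau$. It takes at most one from each run. Hence $\tau+1-\pi(\tau)$ is nonnegative and nondecreasing in $\tau$, and its final value is $M-\ell=T-1$.

Put $\Theta=M/2=6kT$. Define the *lane of the instance at time* $\theta\in\{0,\dots,\Theta\}$ by
$$\lambda(\theta)=2\theta+1-\pi(2\theta).$$
The step from time $\theta-1$ to time $\theta$ is *round* $\theta$. The instance is *steady* in this round if $\lambda(\theta-1)=\lambda(\theta)$.

**Lemma 4.** *Suppose that an instance is steady in round $\theta$, in lane $t$, and let $\tau=2\theta$. Then, for every test $\kappa$, it uses a letter $a$ in the leaf of $R_{\tau,\kappa}$ that is the target of the request of $\tau-t$.*

*Proof.* Steadiness means that $\pi(\tau)-\pi(\tau-2)=2$. So the instance uses runs $\tau-1$ and $\tau$, which enclose $B_\tau$. The letter taken from run $\tau$ is the $(\tau+1-t)$-th letter $\sharp$ of $P$. Therefore $Q_{\tau-t}$ is matched inside $B_\tau$.

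This column has $K$ pairwise non-adjacent letters $\flat$, and the block has $K$ runs of $\flat$. Hence each $w_{\tau-t,\kappa}$ is matched inside $R_{\tau,\kappa}$. Apply Lemma 2(i). ∎

The next lemma shows that small lane changes cannot avoid a test.

**Lemma 5.** *Let $m=m_i$ and $0\le\theta_0\le\Theta-3m$. Consider two instances with lanes $\lambda$ and $\lambda'$. Suppose that $\lfloor\lambda/m\rfloor$ and $\lfloor\lambda'/m\rfloor$ are constant on $\{\theta_0,\dots,\theta_0+3m\}$, and that the two lanes conflict at level $i$ at one of these times. Then the instances overlap.*

*Proof.* Since the quotients are constant, the lanes conflict at level $i$ at all these times. Put
$$\phi(\theta)=\theta-\lambda(\theta)-\lambda'(\theta).$$
In one round, $\phi$ increases by at most $1$. It increases by exactly $1$ only if both instances are steady. Each lane grows by at most $m-1$ over the interval, so
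$$\phi(\theta_0+3m)-\phi(\theta_0)\ge3m-2(m-1)>m.$$
Let $v$ be the multiple of $m$ with $\phi(\theta_0)<v\le\phi(\theta_0)+m$. Let $\theta>\theta_0$ be the first time with $\phi(\theta)\ge v$. Then $\phi(\theta)=v$, and both instances are steady in round $\theta$. Their lanes $t,t'$ in this round satisfy $t+t'\equiv\theta\pmod m$.

Put $\tau=2\theta$, $j=\tau-t$ and $j'=\tau-t'$. The numbers $j\bmod T$ and $j'\bmod T$ differ in some bit $e$. By symmetry, assume that this bit is $0$ for $j$ and $1$ for $j'$. Let $c=\rho_i(j')-j$. By (1),
$$c\equiv-1-j-j'=-1-4\theta+t+t'\equiv-1-3\theta\pmod m,$$
$$|c|\le|t-t'|+m\le2nm .$$
Thus $c$ satisfies (2). Consequently, for some $\nu$,
$$z_{\tau,i,\nu}=\mathrm{dig}(\rho_i(j'))-\mathrm{dig}(j).$$
In the router $R_{\tau,\kappa}$ with $\kappa=(i,e,\nu)$, the requests of $j$ and $j'$ therefore have the same target $\mathrm{dig}(j)$. As $t$ and $t'$ conflict, this leaf is in $F_{\tau,\kappa}$ and consists of a single event. By Lemma 4, both instances use it. ∎

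**Lemma 6.** $f_S^*(P)\le4\alpha(G)^k$.

*Proof.* For each level $i$, divide the $\Theta$ rounds into consecutive *sweeps* of $3m_i$ rounds. Call an instance *calm* in round $\theta$ if, for every $i$, the value $\lfloor\lambda/m_i\rfloor$ is the same at the start and at the end of the level-$i$ sweep containing that round.

The function $\lfloor\lambda/m_i\rfloor$ is nondecreasing and takes at most $T/m_i$ values. So it changes in fewer than $T/m_i$ sweeps, which contain fewer than $3T$ rounds in total. Summing over the levels shows that every instance is calm in at least $\Theta-3kT=\Theta/2$ rounds.

Given $g$ non-overlapping instances, there is thus a round $\theta$ in which at least $g/2$ of them are calm. By Lemma 5, their lanes at time $\theta$ form a conflict-free set. By Lemma 1, they occupy at most $\alpha(G)^k$ lanes.

Since $m_1=1$, calm instances are steady. By Lemma 4, those in the same lane all use the same leaf of the first router of $B_{2\theta}$. A leaf has at most two events, so each lane holds at most two calm instances. Hence $g/2\le2\alpha(G)^k$. ∎

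### 4.4 Absorbing the Remaining Events

Lemmas 3 and 6 give a gap in the number of instances. They do not yet give a gap in description length, because most events may remain uncovered in both cases. The following transformation removes the uncovered events.

**Lemma 7.** *Let $S$ and $P$ be nonempty words over a fixed alphabet of $\sigma$ letters. Let $f\ge\sigma$ be an integer such that every letter occurs in $S$ at least $f$ times as often as in $P$. In polynomial time one can construct words $S'$ and $P'$ over $\sigma+3$ letters such that:*

*(i) $|S'|=2f|P'|$ and $4|S|\le|S'|=O(\sigma^2|S|)$;*

*(ii) if $f_S^*(P)\ge f$, then $S'$ is a shuffle of copies of $P'$;*

*(iii) $f_{S'}^*(P')\le2f_S^*(P)$.*

*Proof.* With three new letters $\langle$, $\diamond$ and $\rangle$, put
$$\tilde S=\langle^f\,S\,\diamond^f S\,\rangle^f,\qquad \tilde P=\langle\,P\diamond P\,\rangle .$$
For an old letter $c$, let $\mu_c=2(|S|_c-f|P|_c)$, where $|\cdot|_c$ counts occurrences of $c$. Then $0\le\mu_c\le2|S|$.

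Let $q=\lfloor f/\sigma\rfloor$ and $d=\lceil2|S|/q\rceil$. Let $A=c_1^d\cdots c_\sigma^d$, where $c_1,\dots,c_\sigma$ are the old letters. Each $\mu_c$ is a sum of $q$ integers between $0$ and $d$, and $\sigma q\le f$. We can therefore choose factorizations
$$A=X_sY_sZ_s\qquad(1\le s\le f)$$
in which each $Y_s$ is a possibly empty power of one letter, and $Y_1,\dots,Y_f$ together contain exactly $\mu_c$ copies of each letter $c$. Write $X=X_1\cdots X_f$ and $Z=Z_1\cdots Z_f$, and define
$$P'=A\,\tilde P\,A,\qquad S'=A^f\,X\;\tilde S\;Z\,X\;\tilde S\;Z\,A^f .$$

(i) We have $|\tilde S|=f|\tilde P|+\sum_s|Y_s|$, so $|S'|=4f|A|+2f|\tilde P|=2f|P'|$. The word $S'$ contains four copies of $S$. The upper bound follows from $q\ge f/(2\sigma)$ and $f\le f|P|\le|S|$.

(ii) The word $\tilde S$ contains $f$ non-overlapping instances of $\tilde P$. They use all the new letters and leave exactly $\mu_c$ copies of each old letter $c$. Whatever their order, these remaining events split into instances of $Y_1,\dots,Y_f$, because each $Y_s$ uses only one letter. For each $s$, form two instances of $P'$.

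- The first takes a copy of $A$ from the prefix, $\tilde P$ from the first $\tilde S$, $X_s$ from the second $X$, $Y_s$ from the second $\tilde S$, and $Z_s$ from the second $Z$.
- The second takes $X_s$ from the first $X$, $Y_s$ from the first $\tilde S$, $Z_s$ from the first $Z$, $\tilde P$ from the second $\tilde S$, and a copy of $A$ from the suffix.

These $2f$ instances partition $S'$.

(iii) An instance of $P'$ takes its letter $\diamond$ from one of the two copies of $\tilde S$. If it is the first copy, then the letter $\langle$ also comes from that copy, and the first $P$ is matched inside the first of the four copies of $S$. If it is the second copy, then so does the letter $\rangle$, and the second $P$ is matched inside the last copy of $S$. Each case accounts for at most $f_S^*(P)$ non-overlapping instances. ∎

### 4.5 Hardness of Approximation

Recall that $\beta_k=k/(2k+2)$, so that $1/4\le\beta_k<1/2$.

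**Theorem 1.** *Fix $k\ge1$ and $0<\varepsilon<1/8$. Consider a sequence $S'$ of length $N$ and a pattern $P'$ over $2k+7$ letters, with*
$$N^{\beta_k-\varepsilon}\le N/|P'|\le\sqrt N .$$
*It is NP-hard to distinguish the following two cases.*

*(Yes) $S'$ is a shuffle of copies of $P'$.*

*(No) $f_{S'}^*(P')\le N^\varepsilon$.*

*Proof.* Take $G$ from Fact 1 with $\eta=\varepsilon$. We may assume that $n$ exceeds any fixed constant. Construct $S$ and $P$ as in Section 4.2, and let $f=\lceil T^{1-\varepsilon}\rceil$. Then $2k+4\le f\le T$. By Lemma 3, $\alpha(G)\ge n^{1-\varepsilon}$ implies $f_S^*(P)\ge f$.

If the condition on letter counts in Lemma 7 fails, then $f_S^*(P)<f$, so $G$ is a no-instance. In that case output the no-instance $S'=aaaa$, $P'=bb$. Otherwise output the words given by Lemma 7.

By (3) and Lemma 7(i),
$$4T^2\le N=O(n^{2k+2}\log n).$$
In particular, $T\ge N^{\beta_k-o(1)}$. Hence $N/|P'|=2f$ lies between $N^{\beta_k-\varepsilon}$ and $\sqrt N$ for large $n$.

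If $\alpha(G)\ge n^{1-\varepsilon}$, Lemma 7(ii) gives the Yes case. If $\alpha(G)\le n^\varepsilon$, Lemmas 6 and 7(iii) give
$$f_{S'}^*(P')\le8T^\varepsilon\le8N^{\varepsilon/2}\le N^\varepsilon. \qquad ∎$$

**Theorem 2.** *Fix $k\ge1$ and $0<\varepsilon<1/4$. For the Compressing Patterns Problem and for the Optimal Encoding Problem, both the minimum description length and the maximum benefit are NP-hard to approximate within $N^{\beta_k-\varepsilon}$. So is the maximum number of non-overlapping instances of a given pattern. This holds for one sequence and one pattern over $2k+7$ letters, with no window constraint.*

*In particular, all these quantities are NP-hard to approximate within $N^{1/2-\varepsilon}$ over an alphabet of $O(1/\varepsilon)$ letters.*

*Proof.* Apply Theorem 1 with $\gamma=\varepsilon/3$ in place of $\varepsilon$. Let $D=\{S'\}$, and let $\{P'\}$ be the candidate set or the dictionary. Put $g=N/|P'|$, so that $N^{\beta_k-\gamma}\le g\le|P'|$. We may assume that $N$ is large.

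In the Yes case there are $g$ non-overlapping instances. They give description length $|P'|+1+g\le3N/g$, and hence benefit at least $N/2$ in both problems.

In the No case, every encoding replaces at most $N^\gamma|P'|=N^{1+\gamma}/g\le N/2$ events. So every solution has description length at least $N/2$ and benefit at most $N^{1+\gamma}/g$.

The gaps for length, benefit and number of instances are at least $g/6$, $g/(2N^\gamma)$ and $g/N^\gamma$. Each is at least $N^{\beta_k-2\gamma}/6$, which exceeds $N^{\beta_k-\varepsilon}$ for large $N$.

For the last statement, take $k=\lceil1/\varepsilon\rceil$, so that $\beta_k>1/2-\varepsilon/2$, and apply the first statement with $\varepsilon/2$. ∎

**Note.** The score $C^*(P)=f^*(P)|P|-f^*(P)-|P|$ of [1] is one more than the best benefit obtainable with the dictionary $\{P\}$ in Definition 3. The same gap therefore applies to evaluating this score for one given pattern.

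**Note.** If timestamps are charged, the lengths in the two cases above become $(1+o(1))N$ and $(2-o(1))N$. The empty dictionary costs $2N$, and every solution costs at least $N$. Under that convention, the length in the Compressing Patterns Problem can be approximated within $2$, and every smaller constant factor is NP-hard.

## 5 Algorithms

We match the exponent $1/2$ by adapting the greedy method for set packing [8]. One change is needed: a single instance never pays for its dictionary entry, so instances must be selected in small groups.

For the Compressing Patterns Problem, a *bundle* consists of $q$ non-overlapping instances of one candidate $P$, where $q=4$ if $|P|=2$, $q=3$ if $|P|=3$, and $q=2$ if $|P|\ge4$. For the Optimal Encoding Problem, a bundle is a single instance of a dictionary pattern of length at least two. The *size* of a bundle is the number of events it covers.

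**Algorithm 1** BundleGreedy

```
1: Input: database D, window constraint, candidates C (or dictionary H)
2: Output: an encoding of D
3: If a bundle exists, select one of maximum size
4: while some bundle avoids all selected bundles do
5:     Select it
6: end while
7: If C was given, let H be the set of patterns of the selected bundles
8: Replace all selected instances by pointers and return the encoding
```

**Theorem 3.** *For both problems, Algorithm 1 runs in polynomial time and approximates both the maximum benefit and the minimum description length within $12\sqrt N$.*

*Proof.* To find a bundle of $P$ among the unused events, try all choices of the first events of its $q\le4$ instances. A first event fixes the sequence and the time range available to its instance. Then scan the remaining events in order, giving each to at most one instance and recording the reachable tuples of matched prefix lengths. There are at most $(|P|+1)^4$ tuples. At most $N$ bundles are selected, so the running time is polynomial.

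*Benefit.* In the Compressing Patterns Problem, a bundle that pays for its own dictionary entry saves $q(|P|-1)-|P|-1$. In the three cases this is $1$, $2$ or $|P|-3$, while the size is $8$, $9$ or $2|P|$. So a bundle saves at least one eighth of its size. In the Optimal Encoding Problem it saves at least one half. If the selected bundles cover $U$ events, the benefit of the algorithm is therefore at least $U/8$.

Let $\mathrm{OPT}$ be the optimal benefit. Patterns of length one, and patterns used too rarely to form a bundle, make no positive contribution to it. In particular, $\mathrm{OPT}=0$ if no bundle exists. For every other pattern of an optimal solution, at least half of its instances can be grouped into disjoint bundles. So $\mathrm{OPT}$ is at most twice the total size of a family of disjoint bundles.

Each bundle of this family contains one of the $U$ covered events, since otherwise the loop would not have stopped. Hence the family has at most $U$ members. By line 3, each has size at most $U$. Thus $\mathrm{OPT}\le2U^2$. Since also $\mathrm{OPT}\le N$,
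$$\mathrm{OPT}\le\sqrt{2N}\,U\le12\sqrt N\cdot U/8 .$$

*Description length.* Every solution has length at least $\sqrt N$. Indeed, either its dictionary contains a pattern of length at least $\sqrt N$, or every pointer replaces fewer than $\sqrt N$ events. The benefit of the algorithm is nonnegative. Its length is thus at most $N$ in the first problem and at most $L(H)+N$ in the second, where every solution pays $L(H)$. In both cases the ratio is at most $1+\sqrt N$. ∎

## 6 Related work

Earlier results fall into three groups: MDL-based mining, shuffle problems, and packing and dictionary problems.

The closest work in the first group is [1]. Its journal version [2] uses a different encoding, as does the summarization method of Tatti and Vreeken [9]. Theorems 2 and 3 concern the code of [1], while Theorem 1 does not depend on a code.

The inapproximability result of [1] concerns the search for one pattern without a candidate list. It is inherited from Maximum Edge Biclique through the theorem of Ambühl et al. [10], which excludes an approximation scheme if SAT has no randomized subexponential-time algorithms. Manurangsi [11] later obtained the factor $n^{1-\varepsilon}$ for that graph problem, assuming the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP. This route uses many sequences and a growing alphabet, and the score of any given pattern is easy to compute on its instances. We make no new claim about the search without candidates. Our lower bounds assume only P ≠ NP, and they apply after the pattern has been found.

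In the second group, Warmuth and Haussler [4] proved that it is NP-complete to decide whether a word is a shuffle of copies of a given word. Theorem 1 turns this exact statement into a polynomial gap. We know of no earlier polynomial inapproximability factor for packing one given pattern. Buss and Soltys [12] proved hardness for shuffles of two copies of an unknown word. If instances may share an event at different positions of the pattern, the maximum number of instances can be found in polynomial time, as Ding et al. [13] showed.

Several ingredients of our reduction have precedents. Jiang and Li [14] transferred the hardness of independent set to common subsequences, and graph products are a standard way to amplify a gap. Bounding the number of skipped blocks in order to find a stretch without skips also appears in the shuffle reduction of Bodlaender and Mallem [15]. Lemma 6 applies that idea at $k$ scales at once. The schedule of Lemma 5 and the routers keep the length nearly quadratic in $T$ over a fixed alphabet.

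In the third group, Halldórsson et al. [8] established a square-root threshold for set packing, and Section 5 follows their greedy approach. Near-linear inapproximability has recently been shown for tokenisation [16, 17]. There the tokens are contiguous, and the difficulty lies in choosing a vocabulary of bounded size.

## 7 Conclusions and future work

Under the fixed-length code of [1] without timestamp costs, selecting compressing patterns from candidates and encoding with a given dictionary both have approximation exponent exactly $1/2$, unless P = NP. This holds for description length and for benefit. One sequence and one pattern suffice for the lower bound, even when the task is only to tell complete coverage from a vanishing fraction of coverage.

The alphabet in our construction grows as the exponent approaches $1/2$. It remains open to determine the exponent for each particular alphabet size, especially for binary sequences.
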